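\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hypo}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\err}{\operatorname{err}}

\begin{document}
\title{Learnable Models for Concept Drift Detection:\\ A Short Proof by Shuffling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Concept drift, a change of the data distribution over time, can be detected by training a classifier to tell early observations from late ones. Hinder, Vaquet, and Hammer showed that a PAC-learnable class locates an abrupt drift once it is detected, and that it detects all drift if it can beat random guessing on every task. Their proof rests on convergence of the empirical loss, uniformly over classifiers and split points. In this paper, we prove the theorem without such a convergence statement. We fix the data and shuffle it on either side of the drift. Sauer's lemma and one hypergeometric tail bound then compare the score at each split with the observed score at the true split. This single inequality yields both the location of the drift and the absence of false alarms.
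\end{abstract}

\section{Introduction}

Data collected over a long period rarely follows one fixed distribution. A system that monitors such data has to decide whether concept drift has occurred and to estimate when. Any class of binary classifiers suggests a method for both tasks: split the sample at a time point, measure how well the two parts can be told apart, and search for the split where this works best.

The main theorem of Hinder, Vaquet, and Hammer~\cite[Theorem 2]{HVH} justifies this method for all PAC-learnable classes. Its proof shows that the empirical score is uniformly close to a population score. This takes the Vapnik--Chervonenkis (VC) inequality for an auxiliary class on data and time, two applications of the Dvoretzky--Kiefer--Wolfowitz inequality, and estimates for the random class weights.

The purpose of this work is to show that the population score is not needed. Shuffling the observations before the drift among themselves, and likewise those after it, changes neither the distribution of the sample nor the score at the true split. We may therefore treat the data as fixed and only their order as random. Only polynomially many classifiers then remain, and the score of each is determined by a hypergeometric variable.

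We proceed as follows: Section~\ref{sec:setup} defines the estimator and the two properties in question, and Section~\ref{sec:related} reviews related estimators and the origin of our tools. In Section~\ref{sec:theo} we state the result (Theorem~\ref{thm:main}) and discuss its scope. The complete proof is in Appendix~\ref{app:proof}.

\section{Problem Setup}
\label{sec:setup}

Let $\X$ be a measurable space and $\T\subset\R$. A \emph{drift process} consists of a distribution $P_T$ on $\T$, with distribution function $F$, and a Markov kernel $p_t$ from $\T$ to $\X$. It defines a pair $(X,T)$ in which $T\sim P_T$ and $X$ has law $p_t$ given $T=t$. A \emph{window} consists of $n$ independent copies of this pair. Windows on a sub-interval are included by conditioning $P_T$.

The process has \emph{drift} iff $X$ and $T$ are dependent~\cite{dawidd}. This is equivalent to the criterion used in~\cite{HVH}, that the distributions before and after some split point differ; the direction we need is proved in the appendix. If $X$ and $T$ are independent, windows have the same law as for a constant kernel, so there is nothing to detect. A \emph{single abrupt drift} at $t_0$ means that $p_t=P$ for $t\le t_0$ and $p_t=Q\neq P$ for $t>t_0$, where $0<F(t_0)<1$.

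\subsection{A Classifier-Based Scheme for Drift Detection}

Let $\Hypo$ be a non-empty class of measurable maps $\X\to\{0,1\}$. We use the empirical estimator constructed in the proof of~\cite[Theorem 2]{HVH}.

\paragraph{Computing the score:}
Sort the window by time, breaking ties by the original index, and denote the sorted data by $x_1,\dots,x_n$. For $0<k<n$ put
\begin{align*}
D_k(h)=\frac12\left(\frac1{n-k}\sum_{i>k}h(x_i)-\frac1k\sum_{i\le k}h(x_i)\right),
\qquad d_k=\max_{h\in\Hypo}D_k(h),
\end{align*}
and let both be $0$ for $k\in\{0,n\}$. Let $k(t)$ be the number of observations with time at most $t$. The \emph{score} of the split point $t$ is $\hat d(t)=d_{k(t)}$. It equals $1/2$ minus the least class-reweighted empirical 0-1-loss for predicting $\mathbf 1[T>t]$.\footnote{We weight each class by $1/2$, as the proof in~\cite{HVH} does. The weights displayed in the statement there are twice as large and give $2\hat d-1/2$, which only changes the scale of the threshold.} Estimators are measurable by definition in~\cite{HVH}, and accordingly we take the $d_k$ to be measurable.

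\paragraph{Raising an alarm:}
Fix positive sequences $\tau_n$ and $b_n$ with
\begin{align}
\tau_n\to0,\qquad b_n\to0,\qquad n\tau_nb_n^2/\log n\to\infty. \label{eq:param}
\end{align}
A split $t$ is \emph{admissible} if $\tau_n\le k(t)/n<1-\tau_n$. Let $M$ be the largest score of an admissible split, or $0$ if there is none. An \emph{alarm} is raised iff $M>b_n$. We let $t$ range over $\R$; every admissible value of $k(t)$ is also attained at an observed time, hence in $\T$.

The choice made in~\cite{HVH} is $\tau_n=(3-\sqrt5)/(2n^{1/4})$ and $b_n=12\tau_n+\sqrt{\tau_n}/2$. It satisfies~\eqref{eq:param}, because $n\tau_nb_n^2\ge n\tau_n^2/4$.

\subsection{Formal Guarantees}

The following two notions are those of~\cite[Definitions 2 and 3]{HVH}, written as limits for $n\to\infty$.

\begin{definition}[``Whether'']
The estimator is \emph{surely drift detecting} if the probability of an alarm tends to $1$ for each process with drift and to $0$ for each process without.
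\end{definition}

\begin{definition}[``When'']
\label{def:precise}
Let $\err(t)=P_T([t_0,t)\cup(t,t_0])$. The estimator, with reported time point $\hat t$, is \emph{precise} if for each single abrupt drift and each $\epsilon>0$
\begin{align*}
\P[\text{an alarm is raised and }\err(\hat t)\ge\epsilon]\to0.
\end{align*}
\end{definition}

\section{Related Estimators}
\label{sec:related}

Maximizing a distance between the empirical distributions on the two sides of a split is a classical way to estimate a change point. D\"umbgen~\cite{duembgen} extended the estimator of Carlstein~\cite{carlstein} to general \emph{seminorms}, including those given by VC classes, and Ben Hariz, Wylie, and Zhang~\cite{benhariz} treated dependent data. These works weight the splits instead of trimming them, and they obtain optimal rates, which we do not pursue. Kifer, Ben-David, and Gehrke~\cite{kifer} used VC classes to compare two windows of a stream. Londschien, B\"uhlmann, and Kov\'acs~\cite{changeforest} locate a change using a \emph{classifier} whose class probabilities are assumed to be consistent.

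The usual analysis writes the score as a population profile plus a uniformly small error; see the review~\cite[Section 3.1]{song}. Ryabko and Ryabko~\cite{ryabko} compare a trimmed, unweighted score with its value at the true change, as we do, but they argue through the limits of empirical frequencies.

The \emph{permutation} tools we use are well known. Fixing a sample, counting its labelings, and bounding a hypergeometric tail is the central step of Vapnik and Chervonenkis~\cite{VC}. In the case without drift, our lemma is essentially their two-sample bound. Permutations on either side of a split are used by Hore and Ramdas~\cite{conch} to build confidence sets for a change point. Our contribution is to run the counting argument under these permutations, which turns it into a direct proof of the theorem below.

\section{Theoretical Analysis}
\label{sec:theo}

\paragraph{Learnable models:}
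A PAC-learnable class has finite VC dimension $v$~\cite{BEHW}. Put
\begin{align*}
\eta_n=\sqrt{\frac{(v+2)\log(n+1)}{2n\tau_n}},
\end{align*}
so that $\eta_n/b_n\to0$ by~\eqref{eq:param}. An admissible split is a \emph{maximizer} if its score is $M$, and a \emph{near-maximizer} if its score is at least $M-\eta_n$.

We say that $\Hypo$ is \emph{better than random} if for all distributions $P\ne Q$ on $\X$ some $h\in\Hypo$ has $\E_Q[h]>\E_P[h]$. This says that $h$ has error below $1/2$ on the balanced task with class distributions $P$ and $Q$.

\begin{theorem}[{cf.~\cite[Theorem 2]{HVH}}]
\label{thm:main}
Let $\Hypo$ be a PAC-learnable class on a measurable space $\X$, and assume~\eqref{eq:param}.
\begin{enumerate}
\item[(a)] The estimator is precise. If $P_T(\{t_0\})=0$, any maximizer can serve as $\hat t$. For arbitrary $P_T$, the earliest near-maximizer can.
\item[(b)] If $\Hypo$ is also better than random, the estimator is surely drift detecting.
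\end{enumerate}
\end{theorem}

Part~(a) does not assume that $\Hypo$ can distinguish $P$ from $Q$, and part~(b) covers drift of any form. The proof shows that, with high probability, the score lies below a tent with its peak at the true split $m=k(t_0)$:
\begin{align*}
d_k\le\left(1-\frac{|k-m|}{n}\right)\max\{d_m,0\}+\eta_n .
\end{align*}
Without drift the tent has height zero, so there is no alarm. After an alarm, $\eta_n$ is negligible compared with $M$, so the maximum is attained near $m$.

Even a streamlined version of the usual argument needs a uniform law of large numbers over $\Hypo$, whose standard proof adds a ghost sample to the counting step that we use. It must then compute the population profile and treat separately the case in which that profile has no peak. These steps disappear here because the height of the tent is itself observed. The empirical class weights also never have to be replaced by their limits.

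\paragraph{Scope of the statement:}
Two details are left implicit in~\cite{HVH}. The following remarks, which the proof does not use, explain how we have settled them.

\begin{remark}[An atom at $t_0$]
For every $P_T$ and every maximizer, the proof shows that $|F(\hat t)-F(t_0)|$ is small after an alarm. However, $\err$ charges the whole atom at $t_0$ to any $\hat t>t_0$, and then the plain maximizer need not be precise. Take all classifiers on $\X=\{0,1\}$, $t_0=0$, $P_T=\frac12\delta_0+\frac12U((0,1])$, $P=\delta_0$, and $Q$ uniform. With probability tending to $1/2$ we have $x_{m+1}=0$ and $d_{m+1}>d_m>b_n$, so that every maximizer has $\err\ge1/2$. Reporting the earliest near-maximizer repairs this. The repair stays within the formalism of~\cite{HVH}, where a positive value signals drift and the arg max locates it: assign the value $M-b_n$ to that split and $0$ to all others.
\end{remark}

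\begin{remark}[Precision after detection]
Precision is required in~\cite{HVH} only when drift has been detected, and Definition~\ref{def:precise} reads this as an implication. If some $h$ has $\E_Q[h]>\E_P[h]$, the alarm probability tends to $1$ (Step~2 of the proof, with $t=t_0$), so precision also holds conditionally on an alarm. Otherwise the conditional version can fail. Let $P_T=U([0,1])$ and let $\Hypo$ consist of one $h$ for which $h(X)$ is a fair coin independent of $T$. The law of the score given an alarm is then the same for $t_0=1/3$ and $t_0=2/3$, so its maximizers cannot concentrate at both.
\end{remark}

\section{Conclusion}

We gave a short proof that learnable classes detect and locate concept drift. Learnability enters only through the number of labelings of the observed sample. One shuffling inequality accounts for precision and for the absence of false alarms, while detecting an existing drift takes only one classifier and the law of large numbers.

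\begin{thebibliography}{99}

\bibitem{benhariz}
S.~Ben~Hariz, J.~J. Wylie, and Q.~Zhang.
\newblock Optimal rate of convergence for nonparametric change-point estimators for nonstationary sequences.
\newblock {\em Ann. Statist.}, 35(4):1802--1826, 2007.

\bibitem{BEHW}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
\newblock Learnability and the Vapnik--Chervonenkis dimension.
\newblock {\em J. ACM}, 36(4):929--965, 1989.

\bibitem{carlstein}
E.~Carlstein.
\newblock Nonparametric change-point estimation.
\newblock {\em Ann. Statist.}, 16(1):188--197, 1988.

\bibitem{duembgen}
L.~D\"umbgen.
\newblock The asymptotic behavior of some nonparametric change-point estimators.
\newblock {\em Ann. Statist.}, 19(3):1471--1495, 1991.

\bibitem{dawidd}
F.~Hinder, A.~Artelt, and B.~Hammer.
\newblock Towards non-parametric drift detection via dynamic adapting window independence drift detection (DAWIDD).
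\newblock In {\em ICML}, PMLR 119, pages 4249--4259, 2020.

\bibitem{HVH}
F.~Hinder, V.~Vaquet, and B.~Hammer.
\newblock Suitability of different metric choices for concept drift detection.
\newblock arXiv:2202.09486, 2022.

\bibitem{hoeffding}
W.~Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
\newblock {\em J. Amer. Statist. Assoc.}, 58(301):13--30, 1963.

\bibitem{conch}
R.~Hore and A.~Ramdas.
\newblock Conformal changepoint localization.
\newblock arXiv:2602.06267, 2026.

\bibitem{kifer}
D.~Kifer, S.~Ben-David, and J.~Gehrke.
\newblock Detecting change in data streams.
\newblock In {\em VLDB}, pages 180--191, 2004.

\bibitem{changeforest}
M.~Londschien, P.~B\"uhlmann, and S.~Kov\'acs.
\newblock Random forests for change point detection.
\newblock {\em J. Mach. Learn. Res.}, 24, 2023. arXiv:2205.04997.

\bibitem{ryabko}
D.~Ryabko and B.~Ryabko.
\newblock Nonparametric statistical inference for ergodic processes.
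\newblock arXiv:0804.0510, 2008.

\bibitem{sauer}
N.~Sauer.
\newblock On the density of families of sets.
\newblock {\em J. Combin. Theory Ser. A}, 13(1):145--147, 1972.

\bibitem{song}
H.~Song.
\newblock Nonparametric change-point detection for modern data: Representations and statistical guarantees.
\newblock arXiv:2611.32158, 2026.

\bibitem{VC}
V.~N. Vapnik and A.~Ya. Chervonenkis.
\newblock On the uniform convergence of relative frequencies of events to their probabilities.
\newblock {\em Theory Probab. Appl.}, 16(2):264--280, 1971.

\end{thebibliography}

\appendix
\section{A proof of Theorem~\ref{thm:main}}
\label{app:proof}

Besides the law of large numbers, we use three classical facts.
\begin{itemize}
\item \emph{Sauer's lemma}~\cite{sauer}. A class of VC dimension $v$ induces at most $(n+1)^v$ labelings of $n$ points.
\item \emph{Hoeffding's inequality}~\cite[Theorem 1 and Section 6]{hoeffding}. If $s$ is the sum of $r\geq1$ draws without replacement from a list of zeros and ones, and $\lambda>0$, then $\P[s-\E s\ge\lambda]$ and $\P[\E s-s\ge\lambda]$ are each at most $e^{-2\lambda^2/r}$.
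\item \emph{The Glivenko--Cantelli theorem on the real line.} $G_n:=\sup_t|k(t)/n-F(t)|\to0$ in probability.
\end{itemize}

\begin{lemma}
\label{lem:tent}
Let $0\le m\le n$ and let $x_1,\dots,x_n$ be independent, the first $m$ with one common law and the rest with another. With probability at least $1-1/(n+1)$, all $k$ with $\min\{k,n-k\}\ge n\tau_n$ satisfy
\begin{align}
d_k\le\left(1-\frac{|k-m|}{n}\right)\max\{d_m,0\}+\eta_n. \label{eq:tent}
\end{align}
\end{lemma}

\begin{proof}
Permuting the first $m$ points among themselves, and the rest among themselves, preserves the law of the sample. So it suffices to prove the bound for fixed points that are shuffled uniformly within these two blocks. The shuffle changes no $D_m(h)$. By Sauer's lemma we may replace $\Hypo$ by at most $(n+1)^v$ of its members, chosen before shuffling.

The case $k=m$ is trivial. Fix $h$ and $k<m$, and put $s_j=\sum_{i\le j}h(x_i)$. For $1\le j\le n$ we have $2(n-j)D_j(h)=s_n-ns_j/j$. Subtracting the case $j=m$ from the case $j=k$ gives
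\begin{align}
D_k(h)=\frac{n-m}{n-k}\,D_m(h)+\frac{n}{2k(n-k)}\left(\frac km s_m-s_k\right). \label{eq:identity}
\end{align}
The first coefficient lies in $[0,1-|k-m|/n]$, and the second is at most $1/r$, where $r=\min\{k,n-k\}$. Hence $D_k(h)$ can exceed the right side of~\eqref{eq:tent} only if $\frac kms_m-s_k>r\eta_n$.

Now $s_k$ is the sum of $k$ draws without replacement from the first block, and its mean is $\frac kms_m$. Apply Hoeffding's inequality to these $k$ points or to the other $m-k$ points of the block, whichever are fewer. Their number is at most $r$, so the probability of such a deviation is at most
\begin{align*}
e^{-2r\eta_n^2}\le e^{-2n\tau_n\eta_n^2}=(n+1)^{-v-2}.
\end{align*}
The same bound holds for $k>m$: reverse the order and replace $h$ by $1-h$, which turns $D_j$ into $D_{n-j}$. A union bound over the at most $(n+1)^{v+1}$ pairs $(h,k)$ finishes the proof.
\end{proof}

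\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n$ be so large that $\eta_n<b_n$. Since $\tau_n\to0$, any fixed $t$ with $0<F(t)<1$ is admissible with probability tending to $1$.

\medskip\noindent\textbf{Step 1: ``When''.}
Conditionally on the observation times, Lemma~\ref{lem:tent} applies with $m=k(t_0)$. So with probability tending to $1$, inequality~\eqref{eq:tent} holds and $t_0$ is admissible. Suppose that this is the case and that an alarm is raised. Then $M>b_n$ and $\max\{d_m,0\}\le M$, so each near-maximizer $t$ satisfies
\begin{align*}
M-\eta_n\le d_{k(t)}\le\left(1-\frac{|k(t)-m|}{n}\right)M+\eta_n .
\end{align*}
Therefore $|k(t)-m|/n\le2\eta_n/b_n$, and
\begin{align*}
|F(t)-F(t_0)|\le2\eta_n/b_n+2G_n,
\end{align*}
where the right side tends to $0$ in probability.

If $P_T(\{t_0\})=0$ or $t\le t_0$, then $\err(t)\le|F(t)-F(t_0)|$. It thus remains to see that the earliest near-maximizer is at most $t_0$. At a maximizer, \eqref{eq:tent} gives $\max\{d_m,0\}\ge M-\eta_n>0$, so $t_0$ is itself a near-maximizer. This proves~(a).

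\medskip\noindent\textbf{Step 2: ``Whether''.}
Without drift, the sorted data are i.i.d. Lemma~\ref{lem:tent} with $m=n$ and $d_n=0$ gives $M\le\eta_n<b_n$ with probability at least $1-1/(n+1)$.

With drift, there is a $t$ with $0<F(t)<1$ such that the laws of $X$ given $T\le t$ and given $T>t$ differ. Otherwise $\P[X\in A,\,T\le t]=\P[X\in A]\,F(t)$ would hold for all measurable $A$ and all $t$. Since half-lines form a $\pi$-system generating the Borel sets, $X$ and $T$ would then be independent. As $\Hypo$ is better than random, some $h\in\Hypo$ has
\begin{align*}
\gamma:=\tfrac12\bigl(\E[h(X)\mid T>t]-\E[h(X)\mid T\le t]\bigr)>0 .
\end{align*}
For this one pair $(h,t)$, the law of large numbers gives $D_{k(t)}(h)\to\gamma$ in probability. Since $b_n\to0$, with probability tending to $1$ the split $t$ is admissible and $M\ge D_{k(t)}(h)>b_n$. This proves~(b).
\end{proof}

\end{document}
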